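# Poisson smoothing and the optimal sparsity–error trade-off in nonnegative regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression with a nonnegative matrix and nonnegative coefficients, under no other assumption on the design. For every piecewise linear convex loss, a deterministic polynomial-time algorithm that uses $\lambda k$ columns does as well as the best $k$-sparse model whose predictions are multiplied by $\mathrm{Poisson}(\lambda)/\lambda$ noise. Unless P = NP, this noise is the smallest possible in the convex order. For $\ell_1$ error $\epsilon$, the optimal sparsity is $(2/\pi+o(1))k/\epsilon^2$. This proves a conjecture of Bhaskara, Suresh and Zadimoghaddam, who placed it between $k\log(1/\epsilon)$ and $k/\epsilon^3$. We also determine the exact accuracy to which a $k$-mixture over an arbitrary finite dictionary can be learned in polynomial time with $\lambda k$ components.

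## I. Introduction

### A. Background

Many learning problems ask for an explanation of data by a few nonnegative parts from a large dictionary. Examples include mixture learning, inference in topic models and photon-limited imaging. Finding the best $k$ parts is NP-hard, so efficient methods are allowed more than $k$.

Most guarantees on the number of parts depend on a restricted condition number or on a norm of the coefficients [2], [3], [4]. For least squares, there is now conditional evidence that the dependence on conditioning is necessary [5]. Without assumptions, very small relative error is out of reach even with many more parts [6].

Bhaskara, Suresh and Zadimoghaddam [1] showed that nonnegativity alone gives a guarantee. If $A\ge0$ and $Ax=b$ has a $k$-sparse nonnegative solution, their algorithm finds an $O(k/\epsilon^3)$-sparse $\hat x\ge0$ with $\|A\hat x-b\|_1\le\epsilon\|b\|_1$. They proved that sparsity $o(k\log(1/\epsilon))$ is NP-hard. They also showed that sparsity $o(k/\epsilon^2)$ would solve a planted set cover problem, for which no hardness result was known. They conjectured that the optimal trade-off for efficient algorithms is $k/\epsilon^2$, up to logarithmic factors in $1/\epsilon$. We are not aware of a later improvement to either bound.

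The problem resembles set cover, with two added difficulties. Covering a coordinate too much is penalized, and the coefficients are real numbers. In particular, a lower bound must hold against every reweighting of the chosen columns.

### B. Our contributions

In this paper: 1) we give a deterministic algorithm for sparse nonnegative regression whose guarantee is the best $k$-sparse loss under multiplicative Poisson noise; 2) we prove that this noise is exactly optimal unless P = NP; 3) we prove the conjecture of [1] with no logarithmic factor, with the sharp constant $2/\pi$, and with an upper bound that needs no exact sparse solution; and 4) we find the computational threshold for learning $k$-mixtures with $\lambda k$ components, and approach it with a number of samples logarithmic in the dictionary size.

### C. Notations

- We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max(s,0)$. The all-ones vector is $\mathbf 1$.
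- $N_\lambda$ is a Poisson variable with mean $\lambda$, and $W_\lambda=N_\lambda/\lambda$.
- Two functions of $\lambda>0$ describe our thresholds:
$$\rho(\lambda)=\min_{\theta\ge0}\mathbb E|\theta W_\lambda-1|,\qquad \tau(\lambda)=\mathbb P(N_\lambda=\lfloor\lambda\rfloor).$$
- For nonnegative random variables, $X\le_{cx}Y$ means that $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every continuous convex $\varphi$ on $\mathbb R_+$.
- TV denotes total variation distance, and KL denotes Kullback–Leibler divergence.

## II. Problem formulation: sparse nonnegative regression without design assumptions

Let $A=[A_1\ \cdots\ A_K]$ be a nonnegative rational matrix with $M$ rows, whose columns are grouped into $K$ blocks. For $x=(x_1,\dots,x_K)$, let $\|x\|_0$ be the number of nonzero blocks. We call $x$ *$k$-sparse* if $\|x\|_0\le k$. Single-column blocks give ordinary sparsity. Larger blocks cover several tasks that share a support and have different design matrices.

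The loss is $L(y)=\sum_{i=1}^M\ell_i(y_i)$, where each $\ell_i:\mathbb R_+\to\mathbb R_+$ is convex and continuous. It is *polyhedral* if each $\ell_i$ is given as a maximum of finitely many rational affine functions. For $k\in[K]$, the problem is

$$\underset{x\ge0}{\text{minimize}}\ \ L(Ax)\qquad\text{subject to}\ \ \|x\|_0\le k. \tag{1}$$

| Symbol | Meaning |
|---|---|
| $M,\ K$ | numbers of rows and blocks |
| $k$ | sparsity of the comparator |
| $m$ | sparsity of the output |
| $\lambda$ | sparsity ratio, $m/k$ up to rounding |

We ask: 1) what loss a polynomial-time algorithm can guarantee with $m$ blocks; 2) whether that guarantee can be improved; and 3) what can be done when the target is a distribution known only through samples.

## III. Sparse approximation background

This section reviews the two lines of work closest to ours.

### A. Greedy and sampling methods

*1) Known guarantees.* Maurey's argument [7] sparsifies a convex combination by sampling its terms. For a target that is a $k$-mixture, the greedy method of Li and Barron [8] reaches KL divergence $O(\gamma k/m)$ with $m$ components. Here $\gamma$ grows with the logarithm of the largest likelihood ratio in the dictionary. The multiplicative weights method of [1] needs no bound on such ratios. It needs a comparator with $\|Ax\|_1=\|b\|_1$ and $Ax\le(1+\epsilon/16)b$ in every coordinate.

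*2) Discussion.* The bound of [8] already has the scaling $k/\epsilon^2$, but $\gamma$ is infinite as soon as two columns have different supports. The hypothesis of [1] can fail after one coordinate of $b$ is corrupted. Our results have neither restriction.

### B. Relaxation and rounding

*1) Known guarantees.* Poisson variables govern rounding in several problems with binary decisions. Makarychev and Sviridenko [9] proved that $\sum X_j\le_{cx}N_1\sum Y_j$ for independent nonnegative $X_j$, arbitrary $Y_j$ with the same marginals, and an independent $N_1$. They used this to minimize nondecreasing convex costs. Poisson ratios are optimal for concave coverage problems [10], [11], where $\tau$ appears at integer arguments. The hardness results there build on Feige's partition systems [12].

For continuous coefficients, perspective relaxations that treat each row separately were developed in [13], [14]. Approximation guarantees from related relaxations are known under ridge regularization [15], [16].

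*2) Discussion.* We use a relaxation of the type in [14], applied to a smoothed loss. Our rounding inequality adapts the decoupling argument of [9] to continuous coefficients and any ratio $m/k$. Our reduction uses the partition system of [12] on Label Cover instances with a mixing property. This property is what gives an exact threshold against arbitrary nonnegative weights.

## IV. Poisson-smoothed sparse minimization

We compare an $m$-sparse output with the following smoothed version of (1), where $\lambda=m/k$:

$$\underset{x\ge0}{\text{minimize}}\ \ \mathbb E\,L(W_\lambda Ax)\qquad\text{subject to}\ \ \|x\|_0\le k. \tag{2}$$

The scalar $W_\lambda$ has mean $1$ and variance $1/\lambda$. Smoothing can only increase the loss, and the increase depends on $A$ and $x$ only through the predictions $Ax$. For example,

$$\mathbb E\|W_\lambda Ax-b\|_2^2=\|Ax-b\|_2^2+\|Ax\|_2^2/\lambda .$$

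Problem (2) is still nonconvex. We show next that an $m$-sparse vector whose unsmoothed loss matches its value can be found efficiently.

## V. The exact sparsity–error trade-off: Theoretical guarantees

We first state an upper and a lower bound on the achievable loss, and then derive three theorems from them. The proofs are in the Appendix. Whenever $\lambda$ is called fixed, it is a rational number with $\lambda\ge1$.

**Definition 1.** A random variable $W\ge0$ with $\mathbb EW=1$ is *attainable at $\lambda$* if some deterministic polynomial-time algorithm, given $A$, $k$ and a polyhedral $L$, returns a $\lceil\lambda k\rceil$-sparse $\hat x\ge0$ with $L(A\hat x)\le\mathbb EL(WAx)$ for every $k$-sparse $x\ge0$.

**Proposition 1** (Upper bound on the loss). *Given $A$, $k$, an integer $m\ge1$ and a polyhedral $L$, a deterministic polynomial-time algorithm returns an $m$-sparse $\hat x\ge0$ such that*

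$$L(A\hat x)\le\mathbb E\,L(W_{m/k}Ax)\qquad\text{for every $k$-sparse }x\ge0. \tag{3}$$

Polyhedrality is used only for the running time. For a general convex loss, an $\eta$-optimal solution of the convex program in Section VI gives (3) up to an additive $\eta$.

**Proposition 2** (Lower bound on the loss). *Fix $\lambda$ and $\eta>0$. Consider inputs consisting of an integer $k$ and a nonnegative integer matrix $A$ with single-column blocks, each column having average $1/k$. It is NP-hard to distinguish the following cases.*

- *YES: $Ax=\mathbf 1$ for some $k$-sparse $x\in\{0,1\}^K$.*
- *NO: every $\lceil\lambda k\rceil$-sparse $x\ge0$ satisfies, with $\mu=\|x\|_1/k$,*

$$\frac1M\sum_{i=1}^M\big(1-(Ax)_i\big)_+\ \ge\ \mathbb E(1-\mu W_\lambda)_+-\eta. \tag{4}$$

The number $\mu$ is the average prediction. In the NO case, the predictions of every sparse model are thus almost as dispersed as $\mu W_\lambda$. This gives a lower bound for every convex loss.

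**Corollary 1.** *Fix $\lambda$, a continuous convex $\ell:\mathbb R_+\to\mathbb R_+$, and $c<\inf_{\theta\ge0}\mathbb E\ell(\theta W_\lambda)$. It is NP-hard to distinguish the YES case from the case in which $\frac1M\sum_i\ell((Ax)_i)>c$ for every $\lceil\lambda k\rceil$-sparse $x\ge0$.*

Together, the two propositions identify all attainable noise distributions.

**Theorem 1** (Optimality of Poisson noise). *Assume $\mathrm P\ne\mathrm{NP}$ and fix $\lambda$. A random variable $W\ge0$ with mean one is attainable at $\lambda$ if and only if $W_\lambda\le_{cx}W$.*

We now turn to the question of [1]. For a rational $b\ge0$, let $\mathrm{OPT}_k$ be the minimum of $\|Ax-b\|_1$ over $k$-sparse $x\ge0$.

**Theorem 2** (Exact trade-off for nonnegative linear systems).

*(a) A deterministic polynomial-time algorithm returns an $m$-sparse $\hat x\ge0$ with*
$$\|A\hat x-b\|_1\le\mathrm{OPT}_k+\rho(m/k)\,\|b\|_1 .$$
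*For $m=k\lceil 2/(\pi\epsilon^2)\rceil$, the error is at most $\mathrm{OPT}_k+\epsilon\|b\|_1$.*

*(b) Fix $\lambda$ and $0<\epsilon<\rho(\lambda)$. Given that $\mathrm{OPT}_k=0$, it is NP-hard to find a $\lceil\lambda k\rceil$-sparse $\hat x\ge0$ with $\|A\hat x-b\|_1\le\epsilon\|b\|_1$.*

*(c) Fix $0<c<2/\pi$. For every sufficiently small fixed $\epsilon>0$, the same task is NP-hard with sparsity $ck/\epsilon^2$, even if $\hat x$ may have negative entries.*

Parts (a) and (c) prove the conjecture of [1]. Part (b) shows that the guarantee is also exact at every finite sparsity ratio.

The value of $k$ need not be known. Chunikhina, Raich and Nguyen [17, Prop. 1] bound the sparsity of an estimate by minimizing it over a confidence set that contains the truth. The same argument applies here.

**Corollary 2** (Unknown sparsity). *Let $b$ be a noisy observation of $Ax^\star$, where $x^\star\ge0$ is nonzero. Let $R$ be a known radius such that $\|Ax^\star-b\|_1\le R$ with probability at least $1-\delta$. With the same probability, a polynomial-time algorithm returns $\hat x\ge0$ with*
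$$\|\hat x\|_0\le\lceil2/(\pi\epsilon^2)\rceil\,\|x^\star\|_0,\qquad \|A\hat x-Ax^\star\|_1\le2R+\epsilon\|b\|_1 .$$

To see this, apply Theorem 2(a) for $k=1,\dots,K$ and stop once the error is at most $R+\epsilon\|b\|_1$. On the stated event, this happens by $k=\|x^\star\|_0$.

Finally, let the columns $a_1,\dots,a_K$ of $A$ be distributions on $[M]$, with $K\ge2$. An *$m$-mixture* is a convex combination of at most $m$ columns.

**Theorem 3** (Exact threshold for learning mixtures).

*(a) Let $h,m\ge1$ be integers and $\nu=m/(k+h)$. Given $n$ independent samples from an unknown $k$-mixture $q$, a randomized algorithm returns an $m$-mixture $\hat q$ with*

$$\mathbb E\,\mathrm{TV}(\hat q,q)\le\tau(\nu)+\frac1{2\sqrt{h\nu}}+3\Big(\frac{k\ln K}{n}\Big)^{1/4}. \tag{5}$$

*Its running time is polynomial in $n$, $m$, $h$ and the size of $A$.*

*(b) Fix $\lambda$ and $\eta>0$. Polynomial time and $O(k\ln K/\eta^4)$ samples suffice to return a $\lceil\lambda k\rceil$-mixture with expected error at most $\tau(\lambda)+\eta$.*

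*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns a $\lceil\lambda k\rceil$-mixture with expected error at most $\tau(\lambda)-\eta$, even if it is given $q$.*

For proper learning ($\lambda=1$), the threshold is $1/e$. Since $\tau(\nu)\le1/(2\sqrt\nu)$, taking $h=1$ gives expected error $\epsilon$ with $\lceil4(k+1)/\epsilon^2\rceil$ components and $O(k\ln K/\epsilon^4)$ samples. The sample size does not depend on $M$.

## VI. Convex relaxation

In this section and the next, $\lambda=m/k$ and $B_n\sim\mathrm{Bin}(n,1/k)$. Besides $x$, we use a fractional indicator $z_j$ for block $j$ and a share $p_{ij}$ of row $i$ assigned to that block. Put $u_{ij}=(A_jx_j)_i$. For $y\in\mathbb R_+^M$ and $0\le n\le m$, define

$$\Phi_n(y)=\sum_{i=1}^M\sum_{j=1}^K p_{ij}\,\mathbb E\,\ell_i\Big(y_i+\frac{B_n}{\lambda}\,\frac{u_{ij}}{p_{ij}}\Big). \tag{6}$$

A term with $p_{ij}=0$ means its limit as $p_{ij}\downarrow0$. This limit exists in $[0,\infty]$ by convexity, and it is zero when $u_{ij}=0$. The relaxation is

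$$\begin{aligned}
&\underset{x,z,p\ \ge\ 0}{\text{minimize}}&&\Phi_m(0)\\
&\text{subject to}&&\textstyle\sum_jz_j=k,\qquad \sum_jp_{ij}=1,\qquad p_{ij}\le z_j\quad\text{for all }i,j.
\end{aligned} \tag{7}$$

Each term of the objective is the perspective of a convex function, so (7) is convex. If $\ell(s)=\max_l(\alpha_ls+\beta_l)$, then

$$p\,\ell(y+u/p)=\max_l\big(\alpha_l(yp+u)+\beta_lp\big),$$

including at $p=0$. For a polyhedral loss, (7) is therefore a linear program with $O(MKm)$ auxiliary variables.

## VII. Solution: Greedy rounding

A solution of (7) can be rounded by drawing $m$ blocks from the distribution $z/k$ and weighting them so that the result is unbiased. We show that $\Phi_n(y)$ bounds the expected final loss when the current prediction is $y$ and $n$ draws remain. It is thus a pessimistic estimator in the sense of Raghavan [18], and each draw can be replaced by a greedy choice.

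> **Algorithm 1: Relaxation and greedy rounding**
>
> **Input:** $A$, $L$, $k$, $m$. **Output:** $\hat x$.
>
> 1. Solve (7) for $(x,z,p)$. Set $x_j\gets0$ whenever $z_j=0$.
> 2. Set $\hat x\gets0$.
> 3. For $n=m,m-1,\dots,1$:
>    - choose $j$ with $z_j>0$ that minimizes $\Phi_{n-1}\big(A\hat x+A_jx_j/(\lambda z_j)\big)$;
>    - set $\hat x_j\gets\hat x_j+x_j/(\lambda z_j)$.

## VIII. Numerical values

The table evaluates the thresholds for instances with an exact $k$-sparse solution. The last column is $\min_\theta\mathbb E(\theta W_\lambda-1)^2=1/(1+\lambda)$.

| $\lambda$ | Relative $\ell_1$ error $\rho(\lambda)$ | Mixture error $\tau(\lambda)$ | Relative squared error |
|---|---|---|---|
| 1 | $3e^{-1}-\tfrac12\approx0.604$ | $e^{-1}\approx0.368$ | $1/2$ |
| 2 | $6e^{-2}-\tfrac13\approx0.479$ | $2e^{-2}\approx0.271$ | $1/3$ |
| 4 | $(154e^{-4}-1)/5\approx0.364$ | $\tfrac{32}3e^{-4}\approx0.195$ | $1/5$ |

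## IX. Conclusion

We showed that the worst-case cost of solving sparse nonnegative regression in polynomial time is multiplicative Poisson noise, with the sparsity ratio as its parameter. This settles the trade-off conjectured in [1] and gives the exact threshold for learning mixtures over a finite dictionary.

Two questions remain. Our lower bounds keep $\lambda$ fixed as the input grows, and they do not cover a ratio that grows with the input. We also do not know whether the factor $\epsilon^{-4}$ in the sample size is necessary for efficient algorithms.

## X. Appendix

We use four standard facts.

- **(F1)** $\mathrm{Bin}(m,1/k)\le_{cx}N_{m/k}$ [9, Lemmas 5.5 and 5.8].
- **(F2)** $W_{\lambda'}\le_{cx}W_\lambda$ for $\lambda'\ge\lambda$. Indeed, thinning gives a coupling with $\mathbb E[W_\lambda\mid W_{\lambda'}]=W_{\lambda'}$.
- **(F3)** For nonnegative $X,Y$ with equal finite means, $X\le_{cx}Y$ if and only if $\mathbb E(s-X)_+\le\mathbb E(s-Y)_+$ for all $s>0$ [19, Sec. 3.A].
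- **(F4)** $\frac12\mathbb E|W_\lambda-1|=\mathbb E(1-W_\lambda)_+=\tau(\lambda)$. The sum telescopes because $\frac j\lambda\mathbb P(N_\lambda=j)=\mathbb P(N_\lambda=j-1)$.

### A. Proof of Proposition 1

*1) Auxiliary lemmas.*

**Lemma 1.** *Let $x\ge0$ be supported in a nonempty set $T$ of blocks. Let $z\ge0$ satisfy $\sum_jz_j=k$ and $z_j\ge1$ on $T$. Then some $p$ makes $(x,z,p)$ feasible for (7), with $\Phi_m(0)\le\mathbb EL(W_\lambda Ax)$.*

*Proof.* If $(Ax)_i>0$, put $p_{ij}=u_{ij}/(Ax)_i$. Otherwise let $(p_{ij})_j$ be a point mass in $T$. The constraints hold. Terms with $p_{ij}=0$ have $u_{ij}=0$ and vanish. In all other terms, $u_{ij}/p_{ij}=(Ax)_i$. Hence $\Phi_m(0)=\mathbb EL(\lambda^{-1}B_mAx)$, and (F1) applies. ∎

**Lemma 2.** *Let $(x,z,p)$ be feasible for (7), with $x_j=0$ whenever $z_j=0$. For $y\ge0$ and $1\le n\le m$,*

$$\sum_{j:\,z_j>0}\frac{z_j}k\,\Phi_{n-1}\Big(y+\frac{A_jx_j}{\lambda z_j}\Big)\le\Phi_n(y). \tag{8}$$

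*Proof.* Blocks with $z_j=0$ contribute nothing, so we delete them. We may also assume that all $p_{ij}>0$. Otherwise, replace $p_{ij}$ by the feasible value $(1-\delta)p_{ij}+\delta z_j/k$ and let $\delta\downarrow0$ on both sides.

Fix a row $i$. Write $\varphi(s)=\ell_i(y_i+s/\lambda)$ and $R_j=u_{ij}/p_{ij}$. Draw $J$ from $z/k$ and, given $J$, draw $\xi\sim\mathrm{Bernoulli}(p_{iJ}/z_J)$. Independently, draw $I$ from $(p_{ij})_j$ and $B\sim\mathrm{Bin}(n-1,1/k)$.

The contribution of row $i$ to the left side of (8) is $\mathbb E\varphi(u_{iJ}/z_J+BR_I)$. Since $\mathbb E[\xi R_J\mid J]=u_{iJ}/z_J$, Jensen's inequality bounds this by $\mathbb E\varphi(\xi R_J+BR_I)$.

We have $\mathbb P(\xi=1,J=j)=p_{ij}/k$. So $\xi\sim\mathrm{Bernoulli}(1/k)$, and given $\xi=1$, the indices $J$ and $I$ have the same law and are independent of $B$. By convexity,

$$\varphi(R_J+BR_I)\le\frac1{B+1}\varphi\big((B+1)R_J\big)+\frac B{B+1}\varphi\big((B+1)R_I\big).$$

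Taking expectations given $\xi=1$, and noting that the case $\xi=0$ is an identity, we get

$$\mathbb E\varphi(\xi R_J+BR_I)\le\mathbb E\varphi\big((\xi+B)R_I\big).$$

Since $\xi+B\sim\mathrm{Bin}(n,1/k)$ is independent of $I$, the right side is the contribution of row $i$ to $\Phi_n(y)$. ∎

*2) Proof of Proposition 1.* If $m\ge K$, minimize $L(Ax)$ over all $x\ge0$ by linear programming. Then (3) follows from Jensen's inequality.

Otherwise run Algorithm 1. Program (7) has polynomial size, is feasible and is bounded below. So a rational optimum is found in polynomial time. The rounding evaluates (6) at most $mK$ times, on numbers of polynomial bit length.

Given a $k$-sparse comparator, apply Lemma 1 with $z$ the indicator of $k$ blocks containing its support. This shows that the optimal value of (7) is at most the right side of (3). Zeroing blocks in step 1 replaces nonnegative terms by zero. By Lemma 2, no greedy step increases the potential. Hence the output satisfies

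$$L(A\hat x)=\Phi_0(A\hat x)\le\Phi_m(0).$$

At most $m$ of its blocks are nonzero. ∎

### B. Proof of Proposition 2

*1) Auxiliary lemma.* A Label Cover instance consists of a biregular bipartite multigraph $(V,U,E)$, finite alphabets $\Sigma,\Gamma$, and maps $f_e:\Sigma\to\Gamma$ for $e\in E$. A labeling gives each $v\in V$ a label in $\Sigma$ and each $u\in U$ a label in $\Gamma$. It satisfies $e=(v,u)$ if $f_e$ maps the label of $v$ to that of $u$. The value of the instance is the largest fraction of edges that one labeling satisfies.

For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [20], [21], with biregularity as in [12]. We add a mixing property by grouping vertices into tuples, a device related to fortification [22].

**Lemma 3.** *For every $\delta>0$ and integer $r\ge1$, this gap problem is NP-hard, with fixed alphabets, on instances with $|V|\ge r$ that have the following property. For a uniform edge $(v,u)$ and every $F:V\to\mathbb R$,*

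$$\operatorname{Var}\big(\mathbb E[F(v)\mid u]\big)\le\operatorname{Var}\big(F(v)\big)/r. \tag{9}$$

*Proof.* Start from an instance $(V_0,U,E_0)$ with left alphabet $\Sigma_0$. By taking two disjoint copies, assume $|V_0|\ge2$. Put $V=V_0^r$ and $\Sigma=\Sigma_0^r$. For each $v\in V$, each $s\in[r]$ and each edge $e=(v_s,u)$ in $E_0$, join $v$ to $u$ with the map $\sigma\mapsto f_e(\sigma_s)$. The new graph is biregular, and a perfect labeling extends coordinatewise.

Fix any labeling of the new instance, and condition a uniform edge on $s$ and $(v_l)_{l\ne s}$. The underlying edge is uniform in $E_0$. The $s$-th entry of the label of $v$, as a function of $v_s$, is a labeling of $V_0$. So the value does not increase.

For (9), assume $\mathbb EF=0$ and put $F_s=\mathbb E[F(v)\mid v_s]$. The $F_s$ are projections of $F$ onto mutually orthogonal subspaces, so $\sum_s\mathbb EF_s^2\le\mathbb EF^2$. Given $(s,v_s)$, the endpoint $u$ is independent of $v$. By Jensen's inequality, the left side of (9) is therefore at most $\frac1r\sum_s\mathbb EF_s^2$. ∎

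*2) Proof of Proposition 2.* We may assume $\eta<1$. Put $\kappa=\eta/7$ and $\lambda'=\lambda+2\kappa$. Choose integers $t,H,r$, and then $\delta$, such that

$$t\ge\lambda'^2/\kappa,\qquad H\ge t\lambda'/\kappa,\qquad r\ge2H^2/\kappa^3,\qquad\delta=\kappa/(tH)^2 .$$

Take an instance from Lemma 3, and let $k=|V|\ge1/\kappa$.

*Construction.* Columns are indexed by $V\times\Sigma$. Rows are indexed by all tuples $i=(u,e_1,\dots,e_t,\omega)$, where each $e_s=(v_s,u)$ is an edge at $u$ and $\omega$ is a map $\Gamma\to[t]$. Define $A$ by

$$(Ax)_i=\sum_{s=1}^tX_s,\qquad X_s=\sum_{\sigma\in\Sigma}x(v_s,\sigma)\,1\{\omega(f_{e_s}(\sigma))=s\}. \tag{10}$$

This is a nonnegative integer matrix of polynomial size. In a uniform row, the edges $e_s$ are i.i.d. given $u$, each $v_s$ is uniform in $V$, and $\omega$ is uniform and independent of the rest. Each column thus has average $t\cdot\frac1k\cdot\frac1t=\frac1k$.

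*Completeness.* Let $x$ be the indicator of a perfect labeling of $V$, and let $g$ be the label of $u$. Then $X_s=1\{\omega(g)=s\}$, so $Ax=\mathbf 1$.

*Soundness.* Suppose the value is at most $\delta$. Let $x\ge0$ be $\lceil\lambda k\rceil$-sparse, and fix $\mu=\|x\|_1/k$. The lists $C_v=\{\sigma:x(v,\sigma)\ne0\}$ have average size at most $\lambda+\kappa$.

*Step 1: bounding the lists.* Replace each entry of $x$ by its minimum with $1$. Since $A$ is a nonnegative integer matrix, this does not change $(1-(Ax)_i)_+$. Next set $x(v,\cdot)=0$ whenever $|C_v|>H$. By Markov's inequality and a union bound, this affects at most a fraction $t\lambda'/H\le\kappa$ of the rows. The left side of (4) therefore changes by at most $\kappa$.

From now on, $x$ and $C_v$ refer to the modified vector. With $w_v=\sum_\sigma x(v,\sigma)$, we have

$$0\le w_v\le|C_v|\le H,\qquad\mathbb Ew_v\le\mu,\qquad\mathbb E|C_v|\le\lambda+\kappa .$$

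*Step 2: decoupling.* Say that $s\ne s'$ *collide* if $f_{e_s}(C_{v_s})$ meets $f_{e_{s'}}(C_{v_{s'}})$. Consider the following random labeling, in which all choices are independent and empty lists give arbitrary labels. Each $v$ receives a uniform element of $C_v$. Each $u$ receives $f_{e'}(\sigma')$, for a uniform edge $e'=(v',u)$ and a uniform $\sigma'\in C_{v'}$.

The expected fraction of satisfied edges is at least $H^{-2}\,\mathbb P(1\text{ and }2\text{ collide})$. Hence some pair collides with probability at most $t^2H^2\delta=\kappa$.

Define $X'_s$ as in (10), but with an independent copy of $\omega$ for each $s$, and let $S'=\sum_sX'_s$. Given edges without a collision, the $X_s$ depend on disjoint coordinates of $\omega$, so they have the same joint law as the $X'_s$. Thus

$$\mathbb E\big(1-(Ax)_i\big)_+\ge\mathbb E(1-S')_+-\kappa .$$

*Step 3: Poisson comparison.* Call $u$ *good* if $\mathbb E[\,|C_v|\mid u]\le\lambda'$ and $\mathbb E[w_v\mid u]\le\mu+\kappa$. By (9) and Chebyshev's inequality, $u$ fails to be good with probability at most $2H^2/(r\kappa^2)\le\kappa$.

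Condition on a good $u$. The $X'_s$ are then i.i.d., with

$$\mathbb P(X'_s>0)\le\lambda'/t,\qquad\mathbb EX'_s\le(\mu+\kappa)/t .$$

Choose Bernoulli variables $\xi_s\ge1\{X'_s>0\}$ of mean exactly $\lambda'/t$, such that the pairs $(X'_s,\xi_s)$ are i.i.d. Then $D=\sum_s\xi_s$ has law $\mathrm{Bin}(t,\lambda'/t)$, and

$$\mathbb E[S'\mid\xi_1,\dots,\xi_t]=D\,\frac{t\,\mathbb EX'_1}{\lambda'}\le\frac{\mu D}\lambda+\frac{\kappa D}{\lambda'} .$$

The function $(1-s)_+$ is convex, nonincreasing and 1-Lipschitz, and $\mathbb ED=\lambda'$. It follows that

$$\mathbb E[(1-S')_+\mid u]\ge\mathbb E(1-\mu D/\lambda)_+-\kappa .$$

Le Cam's inequality [23] gives $\mathrm{TV}(D,N_{\lambda'})\le\lambda'^2/t\le\kappa$. Also $\mathrm{TV}(N_{\lambda'},N_\lambda)\le2\kappa$. So the last bound is at least $\mathbb E(1-\mu W_\lambda)_+-4\kappa$.

Steps 1 and 2 and the vertices that are not good cost $\kappa$ each. The total loss is $7\kappa=\eta$, which proves (4). ∎

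### C. Proof of Corollary 1

First suppose that $\ell$ is piecewise linear with finitely many pieces. Write

$$\ell(s)=\alpha+\beta s+\sum_ld_l\,(1-s/s_l)_+,\qquad d_l\ge0,\quad s_l>0 .$$

In the NO case, apply (4) to each $x/s_l$. The entries of $Ax$ have average $\mu$, so

$$\frac1M\sum_i\ell\big((Ax)_i\big)\ge\mathbb E\ell(\mu W_\lambda)-\eta\sum_ld_l .$$

This exceeds $c$ when $\eta$ is small enough.

For general $\ell$, choose such piecewise linear convex functions $\inf\ell\le\ell^{(1)}\le\ell^{(2)}\le\cdots$ converging to $\ell$ pointwise, and hence locally uniformly. It suffices to find $n$ with $\inf_\theta\mathbb E\ell^{(n)}(\theta W_\lambda)>c$.

If $\ell$ is nonincreasing, this infimum is at least $e^{-\lambda}\ell^{(n)}(0)+(1-e^{-\lambda})\inf\ell$, which tends to $\inf_\theta\mathbb E\ell(\theta W_\lambda)$. Otherwise some $\ell^{(n)}$ tends to infinity at infinity. Any sequence $\theta_n$ with $\mathbb E\ell^{(n)}(\theta_nW_\lambda)\le c+1/n$ is then bounded. By Fatou's lemma, a limit point $\theta$ would satisfy $\mathbb E\ell(\theta W_\lambda)\le c$, a contradiction. ∎

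### D. Proof of Theorem 1

*Sufficiency.* Apply Proposition 1 with $m=\lceil\lambda k\rceil$. By (F2), $W_{m/k}\le_{cx}W_\lambda\le_{cx}W$. The map $w\mapsto L(wAx)$ is convex, so $W$ is attainable.

*Necessity.* Suppose that $W_\lambda\le_{cx}W$ fails. Put $\psi(\theta)=\mathbb E(1-\theta W_\lambda)_+$. By (F3), some $\theta_0>0$ satisfies $\mathbb E(1-\theta_0W)_+<\psi(\theta_0)$. The function $\psi$ is convex and nonincreasing, so it has a subgradient $-\beta\le0$ at $\theta_0$. For $\ell(s)=(1-s)_++\beta s$,

$$\mathbb E\ell(\theta_0W)<\psi(\theta_0)+\beta\theta_0=\inf_{\theta\ge0}\mathbb E\ell(\theta W_\lambda).$$

The left side is continuous in $\beta$, and the infimum is nondecreasing in $\beta$. We may therefore increase $\beta$ to a rational number and keep the strict inequality between them. Choose a rational $c$ strictly between the two.

On a YES instance with solution $x$, use $\theta_0x$ as the comparator. An algorithm attaining $W$ returns a vector with average loss below $c$. It thus solves the gap problem of Corollary 1, and P = NP. ∎

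### E. Proof of Theorem 2

*1) Auxiliary lemma.*

**Lemma 4.** *For every $\gamma\in(0,1)$ there is an integer $s_0$ with the following property. If $t\ge s_0$, $n\ge s_0t$ and $D\sim\mathrm{Bin}(n,1/t)$, then $\mathbb E|aD-1|\ge(1-\gamma)\sqrt{2t/(\pi n)}$ for all real $a$.*

*Proof.* Otherwise there is a sequence of violations with $t\to\infty$ and $\mu=n/t\to\infty$. Along it, $|a\mu-1|\le\mathbb E|aD-1|\to0$. The variable $Z=(D-\mu)/\sqrt\mu$ converges in law to a standard normal and has bounded second moments. Hence expectations of 1-Lipschitz functions of $Z$ converge uniformly. Therefore

$$\sqrt\mu\,\mathbb E|aD-1|\ge|a|\mu\,\inf_{s\in\mathbb R}\mathbb E|Z-s|\longrightarrow\sqrt{2/\pi},$$

a contradiction. ∎

*2) Proof of Theorem 2.*

*Part (a).* The right derivative of the convex function $\theta\mapsto\mathbb E|\theta W_\lambda-1|$ at $\theta=1$ is

$$1-2\,\mathbb E\big[W_\lambda1\{W_\lambda<1\}\big]=1-2\,\mathbb P(N_\lambda<\lambda-1).$$

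This is nonnegative, because the smallest median of $N_\lambda$ is at least $\lambda-\ln2$ [24]. So $\rho(\lambda)$ is attained at some $\theta\in[0,1]$.

Take $\lambda=m/k$, and let $x$ attain $\mathrm{OPT}_k$. Proposition 1 with comparator $\theta x$ gives

$$\|A\hat x-b\|_1\le\mathbb E\big\|\theta W_\lambda(Ax-b)+(\theta W_\lambda-1)b\big\|_1\le\theta\,\mathrm{OPT}_k+\rho(\lambda)\|b\|_1 .$$

For integer $\lambda$, (F4) and Stirling's bound give

$$\rho(\lambda)\le2e^{-\lambda}\lambda^\lambda/\lambda!\le\sqrt{2/(\pi\lambda)} .$$

*Part (b).* Apply Corollary 1 with $\ell(s)=|s-1|$ and $b=\mathbf 1$.

*Part (c).* Fix $\gamma\in(0,1/2)$, and take $s_0$ from Lemma 4. Use the matrix (10) with $b=\mathbf 1$, $\lambda=\lceil c/\epsilon^2\rceil$ and $\kappa\le\min(\gamma,1/s_0)$. Then $t\ge s_0$. Suppose the Label Cover value is at most $\delta$, and let $x$ be any real $\lambda k$-sparse vector, with lists $C_v$.

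Let $G$ be the event that $|C_{v_s}|\le H$ for all $s$ and no pair collides. The probability estimates in Steps 1 and 2 use only the support of $x$, so $\mathbb P(G)\ge1-2\gamma$. Put

$$Q=s_0+\frac1t\sum_s|C_{v_s}|,\qquad\text{so that}\qquad\mathbb EQ\le s_0+\lambda+1 .$$

Condition on edges in $G$. Then $(Ax)_i$ is a linear combination of independent $\mathrm{Bernoulli}(1/t)$ variables. After adding variables with coefficient zero, there are exactly $tQ$ of them. By exchangeability, the conditional mean of $(Ax)_i$ given their sum $D$ is a fixed multiple of $D$. Jensen's inequality and Lemma 4 give

$$\mathbb E_\omega|(Ax)_i-1|\ge(1-\gamma)\sqrt{2/(\pi Q)} .$$

By Hölder's inequality, $\mathbb E[1_GQ^{-1/2}]\ge\mathbb P(G)^{3/2}(\mathbb EQ)^{-1/2}$. Therefore

$$\frac{\|Ax-b\|_1}{\|b\|_1}\ge(1-\gamma)(1-2\gamma)^{3/2}\sqrt{\frac2{\pi(s_0+\lambda+1)}} .$$

Since $c<2/\pi$, we can choose $\gamma$ so that this exceeds $\epsilon$ for all sufficiently small $\epsilon$. When the Label Cover value is $1$, we have $\mathrm{OPT}_k=0$. An algorithm for the stated task would thus distinguish the two cases. ∎

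### F. Proof of Theorem 3

*1) Auxiliary lemmas.* The first lemma adapts the Soft-Bayes analysis of Orseau, Lattimore and Legg [25] to the support of the comparator and to rounded weights.

**Lemma 5.** *Suppose $\alpha=k\ln K/n\le1$. From $n$ independent samples of a $k$-mixture $q$, one can compute in polynomial time a distribution $b$ with $\mathbb E\,\mathrm{TV}(b,q)\le\sqrt2\,\alpha^{1/4}$.*

*Proof.* Let $\beta$ be a power of two between $\beta_0=\sqrt{\ln K/(kn)}$ and $2\beta_0$. Start with weight $1$ on each column. At step $t$, let $q_t$ be the mixture with the normalized current weights. On the sample $Y_t$, put $r_{tj}=a_j(Y_t)/q_t(Y_t)$. Multiply weight $j$ by the factor $1+\beta r_{tj}$, with this factor rounded up to a multiple of $\beta^2/2$.

The weighted average of the $r_{tj}$ is $1$. So the total weight grows by a factor of at most $1+\beta+\beta^2/2\le e^\beta$ per step. All numbers thus have polynomial bit length. Moreover, $g_{tj}=\ln(1+\beta r_{tj})\ge0$ satisfies

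$$\sum_tg_{tj}\le\ln K+n\beta\qquad\text{for every }j .$$

Write $q=Ax^\star$, with $x^\star$ supported in a set $T$ of size $k$. Using $\beta r_{tj}\le g_{tj}e^{g_{tj}}$ and then $\ln s\le s-1$,

$$\ln\frac{q(Y_t)}{q_t(Y_t)}=\ln\sum_{j\in T}x^\star_jr_{tj}\le\sum_{j\in T}g_{tj}+\frac1\beta\sum_{j\in T}x^\star_jg_{tj}-1 .$$

The sum over $t$ is at most

$$(k+1/\beta)(\ln K+n\beta)-n\le n(\alpha+3\sqrt\alpha)\le4n\sqrt\alpha .$$

Let $b=\frac1n\sum_tq_t$. Since $Y_t$ is independent of $q_t$, convexity gives $\mathbb E\,\mathrm{KL}(q\|b)\le4\sqrt\alpha$. Pinsker's inequality completes the proof. ∎

**Lemma 6.** *Given a distribution $b$, a randomized polynomial-time algorithm returns an $m$-mixture $\hat q$ such that, for every $k$-mixture $q$,*

$$\mathbb E\,\mathrm{TV}(\hat q,b)\le\mathrm{TV}(q,b)+\tau(\nu)+\frac1{2\sqrt{h\nu}} .$$

*Proof.* Solve (7) for $L(y)=\|y-b\|_1$, with $k+h$ in place of $k$, and with the added constraints $\sum_jx_j=1$ and $hx_j\le z_j$. Write $q=Ax^\star$ with $T$ as above. The choice $x=x^\star$, $z=1_T+hx^\star$ satisfies the added constraints. By Lemma 1 and (F4), the optimal value is at most

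$$\mathbb E\|W_\nu q-b\|_1\le2\,\mathrm{TV}(q,b)+2\tau(\nu).$$

Draw $m$ independent indices from $z/(k+h)$. Starting from $\hat x=0$, add $x_j/(\nu z_j)$ to $\hat x_j$ for each draw $j$. Applying Lemma 2 $m$ times shows that $\mathbb E\|A\hat x-b\|_1$ is at most the optimal value.

The mass $\|\hat x\|_1$ has mean $1$ and is a sum of independent terms in $[0,1/(h\nu)]$. Its variance is therefore at most $1/(h\nu)$. Return $\hat q=A\hat x/\|\hat x\|_1$, or any column if $\hat x=0$. In both cases $\|\hat q-A\hat x\|_1=\big|1-\|\hat x\|_1\big|$, whose mean is at most $(h\nu)^{-1/2}$. The triangle inequality gives the claim. ∎

*2) Proof of Theorem 3.*

*Part (a).* If $k\ln K>n$, then (5) is trivial. Otherwise apply Lemma 6 to the output $b$ of Lemma 5. Then

$$\mathbb E\,\mathrm{TV}(\hat q,q)\le2\,\mathbb E\,\mathrm{TV}(b,q)+\tau(\nu)+\frac1{2\sqrt{h\nu}},$$

and (5) follows because $2\sqrt2<3$.

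*Part (b).* Take $m=\lceil\lambda k\rceil$, $h=\lceil\sqrt k\rceil$ and $n=\lceil(6/\eta)^4k\ln K\rceil$. As $k\to\infty$, we have $\nu\to\lambda$. The function $\tau$ is continuous by (F4). So (5) gives the claim for all $k$ above a constant $k_0(\lambda,\eta)$.

For $k\le k_0$, find the $k$-mixture closest to $b$ by solving one linear program for each of the at most $K^{k_0}$ supports. Its expected error is at most $2\,\mathbb E\,\mathrm{TV}(b,q)\le\eta$.

*Part (c).* We may assume $\eta<\tau(\lambda)$. Apply Proposition 2 with $\eta/2$, and multiply the columns by $k/M$ so that they become distributions. Let $q$ be uniform on $[M]$. In the YES case, $q$ is a $k$-mixture. In the NO case, (4) with $\mu=1$ and (F4) show that every $\lceil\lambda k\rceil$-mixture is at distance at least $\tau(\lambda)-\eta/2$ from $q$.

Fix a rational $c$ strictly between $\tau(\lambda)-\eta$ and $\tau(\lambda)-\eta/2$. Run the supposed algorithm up to its time bound. Accept if it returns a $\lceil\lambda k\rceil$-mixture within distance $c$ of $q$. A NO instance is never accepted. By Markov's inequality, a YES instance is accepted with probability at least $1-(\tau(\lambda)-\eta)/c$, a positive constant. Hence NP = RP. ∎
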